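# A Sharp Threshold for Bayes-Optimal Link Prediction on Unknown Graphons

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines when optimal link prediction can be learned from one graph with no assumption on the graphon that generated it. The graph has $n$ vertices and edge probabilities $\rho_nW$, where $W$ is any measurable graphon with values in $[0,1]$. The benchmark is the Bayes predictor that knows $W$. We find a sharp threshold at $n\rho_n=\frac e2\log n$. Below it, including at bounded degree, a single predictor matches the benchmark uniformly over all graphons, up to a polynomially small error and a polynomially small fraction of the edges. In the same range, a trained graph neural network (GNN) matches the best GNN of its depth. Above the threshold, no method can even match a three-layer GNN designed for $W$. The main tool is a regularity lemma: after a small fraction of its edges is edited, every graphon random graph is a stochastic block model with about $\exp(n\rho_n/e)$ blocks. The guarantees are statistical, and the optimal predictor is not claimed to be efficient.

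## 1 Introduction

GNNs are attractive for link prediction because they learn a prediction rule from the network instead of fixing one in advance (Zhang and Chen, 2018). Chung, Saberi and Austern (2024) gave this idea a statistical foundation. They showed that a linear GNN estimates edge probabilities consistently if the graphon has finitely many distinct eigenvalues and the degrees exceed a power of $\log n$. The broader question is how far such adaptivity can go. Can one procedure, given one sparse graph, predict as well as the best procedure designed for the true model, whatever that model is?

We work with an arbitrary symmetric Borel function $W:[0,1]^2\to[0,1]$. The vertices have independent uniform latent positions $\omega_1,\dots,\omega_n$. Given these positions, the edge indicators $a_{ij}$ are independent with means $\rho W(\omega_i,\omega_j)$. We call $D=n\rho$ the degree parameter.

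When $D$ is bounded, even a statistician who knows $W$ cannot in general estimate the edge probabilities consistently. We therefore measure the *regret*, which is the excess risk over that statistician.

The key contribution of this paper is the exact range in which the regret vanishes uniformly over all graphons. Its boundary is
$$D=\frac e2\log n .$$
More generally, if each vertex carries an observed feature with $F$ possible values, the boundary is
$$\frac De+\log F=\frac12\log n. \tag{1}$$

The predictor is obtained in two steps. First, we couple the observed graph with a stochastic block model (SBM) so that the two graphs share almost all of their edges (Proposition 4.1). About $Fe^{D/e}$ blocks suffice, however irregular $W$ is. Second, we average over all block models. The coupling shows that this average compresses the graph nearly as well as the true law does, and good compression yields good prediction (Theorem 4.3).

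This also explains the constant in (1). The neighbor list of a vertex reveals at most about $D/e$ nats about its latent position, because $1/e$ is the capacity of the Poisson channel. Only $Fe^{D/e}$ kinds of vertices can therefore matter. Their connection table has $F^2e^{2D/e}$ entries, and it must be learned from at most about $nD$ edges.

Two further results concern GNNs. Below the threshold, a GNN trained on held-out edges is asymptotically optimal among GNNs of its depth and of any width (Theorem 4.5). Above the threshold, there are graphons on which a three-layer GNN has vanishing risk, while every learning method has risk bounded away from zero (Theorem 5.1).

None of the positive results assumes smoothness, low rank, a spectral gap or identifiability. Their limitations are stated in Section 6.

### 1.1 Organization of the Paper

Section 2 reviews earlier work and Section 3 fixes the notation. Section 4 contains the positive results and Section 5 the matching negative result. Section 6 discusses their scope. All proofs are in the appendices.

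## 2 Related Works

Graphon estimation is well understood under structural assumptions. Minimax rates are known for block models and smooth graphons (Gao, Lu and Zhou, 2015; Klopp, Tsybakov and Verzelen, 2017) and, up to logarithms, under spectral decay (Chen and Lei, 2024). Efficient estimators are analyzed by Zhang, Levina and Zhu (2017) and Xu (2018), and computational barriers by Luo and Gao (2023). Borgs et al. (2021) prove consistency without smoothness, for a fixed graphon and diverging degree. These works do not compare a predictor with the Bayes predictor when the risk of the latter stays positive.

At bounded degree, optimal inference has mainly been studied for particular block models (Decelle et al., 2011; Mossel, Neeman and Sly, 2016). Abbe, Li and Sly (2023) learn the part of a graphon that lies above the Kesten–Stigum threshold. Baranwal, Fountoulakis and Jagannath (2023) show that message passing implements the locally optimal node classifier in a contextual SBM, and Baranwal (2026) studies the value of depth in that model. Our network uses the standard belief propagation recursion. What is new is that it suffices for every graphon and can be learned up to the threshold (1).

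Competing with a predictor that knows the prior is the empirical Bayes program of Robbins (1956); see Polyanskiy and Wu (2021) for sharp results on sequences. Predicting links by averaging over block models was proposed by Guimerà and Sales-Pardo (2009), and Algorithm 1 is a variant of their method. Ghasemian et al. (2020) investigate empirically how close link predictors come to optimality. To our knowledge, no earlier result gives Bayes optimality uniformly over graphons or locates its boundary.

Our proofs borrow three ideas from information theory.

- Replacing the input law of a channel by a random finite codebook is known as soft covering (Wyner, 1975; Han and Verdú, 1993; Yagli and Cuff, 2019). We apply it one vertex at a time, with a channel that itself depends on the codebook.
- The capacity of the Poisson channel is due to Kabanov (1978) and Davis (1980).
- The passage from compression to prediction by the chain rule is classical (Yang and Barron, 1999).

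Edit distances between sparse random graph models were considered by Bollobás and Riordan (2011). Delgosha and Anantharam (2020) compress sparse graphs down to the entropy of their local limit. Our benchmark is the true law of the graph, including structure that the local limit does not detect.

## 3 Notation and Preliminaries

Logarithms are natural, $C$ denotes absolute constants, and $n$ is sufficiently large. We write $N=\binom n2$ and $W_{ij}=W(\omega_i,\omega_j)$.

### 3.1 Assumptions

Vertex $i$ has the observed feature $X_i=\chi(\omega_i)$, where $\chi:[0,1]\to[F]$ is an unknown measurable map. The featureless case is $F=1$. We regard $\chi$ as part of the model $W$, so $\sup_W$ ranges over all graphons and all feature maps. The law of the data $(A,X)$ is denoted by $P_W$. The numbers $\rho$ and $F$ are known.

For constants $c>0$ and $\beta\ge0$, the two sides of the threshold are
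$$1\le D\le c\log n,\qquad F\le n^\beta,\qquad c/e+\beta<1/2, \tag{$H_1$}$$
$$D\ge c\log n,\qquad F\ge n^\beta,\qquad c/e+\beta>1/2. \tag{$H_2$}$$

In a *$k$-block model*, the vertices receive independent uniform labels in $[k]$. Given the labels, all edges and features are independent, with laws that depend only on the labels involved.

### 3.2 Graph Neural Networks

An $L$-layer GNN starts from embeddings $\lambda_i^0$ built from $X_i$ and, possibly, independent randomness. It iterates
$$\lambda_i^{\ell+1}=\phi_\ell\Big(\lambda_i^\ell,\ \bigoplus_{j\sim i}\psi_\ell(\lambda_i^\ell,\lambda_j^\ell)\Big),$$
where $\bigoplus$ is a symmetric aggregation. A decoder then maps the embeddings of two vertices to a prediction.

Remove the pair $\{1,2\}$ from the graph. Let $\mathcal N_L$ consist of the vertices within distance $L$ of $\{1,2\}$, their features, and all edges incident to vertices within distance $L-1$. A predictor is *$L$-local* if it is a possibly randomized function of $\mathcal N_L$. Every $L$-layer GNN with fixed weights is $L$-local, regardless of its width and decoder.

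### 3.3 Link Prediction

By exchangeability, it suffices to consider the pair $\{1,2\}$. A predictor $\hat w\in[0,1]$ is a possibly randomized function of all the data except $a_{12}$. It predicts the edge probability $\rho\hat w$, and its risk is
$$R_W(\hat w)=\mathbb E(\hat w-W_{12})^2 .$$
This is the mean squared error on the scale $\rho^2$, as in Chung, Saberi and Austern (2024).

Let $R_W^*(\rho)$ be the smallest risk of a predictor that may depend on $W$. It is attained by the posterior mean $w_W^*$ of $W_{12}$. Let $R_W^{(L)}(\rho)\ge R_W^*(\rho)$ be the smallest risk of an $L$-local predictor that may depend on $W$.

Deleting each edge independently with probability $\varepsilon$ produces the model with density $(1-\varepsilon)\rho$. Thus $R_W^*$ is nonincreasing, and $R_W^*((1-\varepsilon)\rho)$ is the Bayes risk after an $\varepsilon$ fraction of the edges has been lost.

## 4 Main Results

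For $s\in(0,1]$ and $k\ge1$, define
$$c_s=(1+s)^{-1/s},\qquad \delta_{s,k}=\Big(\frac{Fe^{c_sD}}{k}\Big)^{s/(1+s)}.$$
We have $c_1=1/2$, and $c_s\downarrow1/e$ as $s\downarrow0$. Hence, under $(H_1)$,
$$\gamma:=\max_{0<s\le1}\frac{s\,(1-2\beta-2c\,c_s)}{2+3s}>0 .$$
For the maximizing $s$ and $k=\lceil n^{(1-\gamma)/2}\rceil$, direct substitution gives
$$\delta_{s,k}\le n^{-\gamma},\qquad k^2\le4n^{1-\gamma},\qquad F\le k. \tag{2}$$
If $D$ and $F$ are bounded, $\gamma$ can be taken arbitrarily close to $1/5$.

### 4.1 Approximating a Graphon Model by a Block Model

For two laws $P,P'$ of the data, let $d(P,P')$ be the minimum, over all couplings, of the expected number of edge indicators and features that differ.

**Proposition 4.1 (Regularity lemma).** *Let $1\le D\le\sqrt{n/2}$, $s\in(0,1]$ and $k\ge1$. For every $W$, there is a $k$-block model $P'$ with*
$$d(P_W,P')\le C\,nD^4\,\delta_{s,k}.$$

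The number of blocks needed for $\varepsilon n$ edits depends on neither $W$ nor $n$. Without features, $s=1$ shows that $O(D^8e^{D/2}/\varepsilon^2)$ blocks suffice. For fixed $\varepsilon$ and large $D$, small values of $s$ give $e^{(1/e+o(1))D}$ blocks.

The graphon itself may be far in $L^1$ from every step function with $k$ steps. The coupling avoids this obstacle by keeping the edges and resampling the latent positions.

### 4.2 Edge Prediction by Averaging over Block Models

Let $Q$ be the following mixture of block models. Draw $k\ge1$ with probability $1/(k(k+1))$. Draw the edge probability of each unordered pair of blocks uniformly from $[0,1]$, and the feature distribution of each block uniformly from the simplex, all independently. Then sample the data from the resulting $k$-block model.

**Proposition 4.2.** *For every law $P$ of the data and every $k$-block model $P'$ with $F\le k\le n$,*
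$$\mathrm{KL}(P\,\|\,Q)\le C\big(d(P,P')+k^2\big)\log n .$$
*In particular, under $(H_1)$, we have $\sup_W\mathrm{KL}(P_W\|Q)\le CD^4n^{1-\gamma}\log n$.*

This divergence equals the total excess logarithmic loss of $Q$ over $P_W$ when the data are revealed and predicted one entry at a time. The following algorithm turns the bound into a guarantee for a single pair.

> **Algorithm 1: Block model averaging**
>
> **Input:** the data without $a_{12}$; a number $\varepsilon\in(0,1)$.
>
> 1. Let $T=\lceil\varepsilon(N-1)/2\rceil$, and draw $t$ uniformly from $\{0,\dots,T-1\}$.
> 2. Hide a uniformly random set $\mathcal M$ of $t$ further pairs. Call the remaining data $O_{\mathcal M}$.
>
> **Return:** $\hat w=\min\{1,\ Q(a_{12}=1\mid O_{\mathcal M})/\rho\}$.

**Theorem 4.3 (Main Theorem).** *Assume $(H_1)$. For every $\varepsilon\in(0,1)$, Algorithm 1 satisfies*
$$\sup_W\Big[R_W(\hat w)-R_W^*\big((1-\varepsilon)\rho\big)\Big]\le\frac{C\,n^{-\gamma}\log^4n}{\varepsilon}.$$

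With $\varepsilon=n^{-\gamma/2}$, the theorem says that complete knowledge of the graphon is worth no more than a polynomially small fraction of the edges and a polynomially small amount of risk. The benchmark covers every algorithm, including GNNs of any depth trained in any manner.

The factor $1-\varepsilon$ matters only where the Bayes risk drops abruptly as a function of the density. It disappears after integration over $D$.

**Corollary 4.4.** *Let $c/e+\beta<1/2$ and $F\le n^\beta$. With $\varepsilon=n^{-\gamma/2}$, Algorithm 1 satisfies*
$$\sup_W\int_1^{c\log n}\mathbb E\big(\hat w-w_W^*\big)^2\,\mathrm dD\le C\,n^{-\gamma/2}\log^5n,$$
*where both predictors are evaluated at the same density $\rho=D/n$.*

Thus, for each graphon, the algorithm reproduces the Bayes predictions themselves outside a set of degree parameters of polynomially small measure.

### 4.3 Edge Prediction with a Trained GNN

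Proposition 4.1 suggests using belief propagation for a $k$-block model as an architecture. The weights are $\vartheta=(B,\varphi)$, where $B\in(0,1]^{k\times k}$ is symmetric and $\varphi:[k]\to[F]$. Put
$$\bar B_a=\frac1k\sum_bB_{ab},\qquad g_i(a)=\mathbb 1\{\varphi(a)=X_i\}.$$
On a graph with degree parameter $D'$, the network passes probability vectors along directed edges:
$$\lambda^0_{i\to j}\propto g_i,\qquad
\lambda^{\ell}_{i\to j}(a)\propto g_i(a)\,e^{-D'\bar B_a}\prod_{h\sim i,\ h\ne j}\big(B\lambda^{\ell-1}_{h\to i}\big)(a). \tag{3}$$
A zero vector is normalized to the uniform vector. Each layer is a sum of logarithmic messages followed by a softmax.

The embedding $\lambda_i^L$ is given by (3) with $\ell=L$ and the product taken over all neighbors. The output is
$$f_\vartheta(i,j)=\langle\lambda_i^L,B\lambda_j^L\rangle\in[0,1].$$
Let $\Theta$ be the set of weights for which the entries of $B$ are positive multiples of $n^{-3}$.

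> **Algorithm 2: Training on held-out edges**
>
> **Input:** the data, with $a_{12}$ set to $0$; a depth $L\ge1$; a width $k$; a number $\varepsilon\in(0,1)$.
>
> 1. Hold out each edge independently with probability $\varepsilon$. Let $a''_{ij}$ indicate the held-out edges.
> 2. Evaluate $f_\vartheta$ on the remaining graph $G'$, with $D'=(1-\varepsilon)D$.
> 3. Choose $\hat\vartheta\in\Theta$ to minimize $\sum_{i<j}\big(f_\vartheta(i,j)-a''_{ij}/(\varepsilon\rho)\big)^2$, breaking ties in a fixed order.
>
> **Return:** $\hat w=f_{\hat\vartheta}(1,2)$.

**Theorem 4.5.** *Let $1\le D\le\sqrt{n/2}$, $F\le n$ and $s\in(0,1]$. Algorithm 2 satisfies*
$$\sup_W\Big[R_W(\hat w)-R_W^{(L)}(\rho)\Big]\le C(2D^2)^{L+3}\big(\delta_{s,k}+\varepsilon+n^{-1/4}\big)+C\sqrt{\frac{k^2\log n}{\varepsilon n}} .$$
*Suppose that $(H_1)$ holds and $L\log(2D)=o(\log n)$. With $k$ as in (2) and $\varepsilon=n^{-\gamma/3}$, the bound is $n^{-\gamma/3+o(1)}$.*

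Here the comparison is made at the same density $\rho$. If $D$, $L$, $F$ and the desired accuracy are fixed, one constant width works for all graphons, and exhaustive search performs the training in polynomial time.

## 5 Performance of Link Predictors above the Threshold

The next result shows that the range $(H_1)$ cannot be enlarged in Theorem 4.3 or Theorem 4.5, except possibly on its boundary.

**Theorem 5.1.** *Assume $(H_2)$. There are a constant $\eta>0$ and, for each $n$, a distribution over models $W$ with the following properties.*

1. *At every density $\rho'\in[(1-\eta)\rho,\rho]$, a three-layer GNN whose weights depend on $W$ has average risk $o(1)$.*
2. *At density $\rho$, every predictor that does not depend on $W$ has average risk at least $\eta^2/4-o(1)$, even if it is given all the latent positions.*

*Consequently, every such predictor satisfies*
$$\sup_W\big[R_W(\hat w)-R_W^*(\rho')\big]\ \ge\ \sup_W\big[R_W(\hat w)-R_W^{(3)}(\rho')\big]\ \ge\ \eta^2/4-o(1).$$

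In the regime $D\gg\log n$ studied by Chung, Saberi and Austern (2024), some structural restriction is therefore necessary for any uniform guarantee.

The theorem also shows that the constant $1/e$ in the regularity lemma is optimal. If Proposition 4.1 held for some $s$ with $c_s$ replaced by a number below $1/e$, the proof of Theorem 4.3 would apply with $F=1$ and some $c>e/2$.

## 6 Identifiability and Relevance to Common Random Graph Models

Optimal prediction does not require recovering the graphon. For example, a symmetric two-community SBM below the Kesten–Stigum threshold is contiguous to an Erdős–Rényi graph, so its parameters cannot be estimated consistently (Mossel, Neeman and Sly, 2015). Theorem 4.3 applies on both sides of that threshold. It applies equally to mixed-membership models, block models with arbitrarily many blocks, and sparsified geometric graphons in any dimension.

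The sequential guarantee extends to unbounded kernels, which allow power-law degree distributions.

**Corollary 6.1.** *Let $F=1$, and fix a symmetric, nonnegative $W\in L^2([0,1]^2)$. If $P$ is the law of the graph with edge probabilities $\min\{1,W(\omega_i,\omega_j)/n\}$, then $\mathrm{KL}(P\|Q)=o(n)$.*

The results have three limitations.

- **Computation.** Evaluating Algorithm 1 directly takes exponential time. Some inefficiency is expected, since Bayes-optimal inference is believed to be hard even for certain known block models (Decelle et al., 2011). We also do not know whether Algorithm 2 can be trained efficiently at logarithmic degree.
- **Rate.** The threshold is sharp, but we do not claim that the exponent $\gamma$ is optimal.
- **Exceptional densities.** We do not know whether the factor $1-\varepsilon$ in Theorem 4.3 can be removed at every density. Corollary 4.4 removes it at most densities.

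## A Proof of Proposition 4.1

Set
$$p=1+s,\qquad q=c_s,\qquad\theta=\frac1{2D},\qquad\Delta=\frac D\theta=2D^2\le n .$$
We generate the graph in two stages. First draw an Erdős–Rényi *host graph* $H$ with edge probability $\Delta/n$. Then, for each $ij\in H$, draw $y_{ij}\sim\mathrm{Bern}(\theta W_{ij})$ and keep the edge if $y_{ij}=1$. The *star* of vertex $i$ is $Y_i=(X_i,(y_{ij})_{j:\,ij\in H})$.

Let $\xi_1,\dots,\xi_k$ be independent uniform points of $[0,1]$, independent of $H$. Given $H$, $\xi$ and a set $V\subseteq[n]$, define a law $\nu_V$ of $(X,y)$ as follows. Each $j\in V$ has position $\omega_j=\xi_{z_j}$, where $z_j$ is an independent uniform label in $[k]$. All other vertices have independent uniform positions.

After averaging over $H$, the law $\nu_\emptyset$ yields $P_W$, and $\nu_{[n]}$ yields a $k$-block model $P_\xi$.

### A.1 Replacing One Latent Position

**Lemma A.1.** *Fix $H$ and $V$, and let $i\notin V$ have degree $m$ in $H$. There is a coupling of $\nu_V$ and $\nu_{V\cup\{i\}}$ in which everything outside the star of $i$ agrees, and the probability $t_i$ that the stars differ satisfies*
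$$\mathbb E_\xi\,t_i\le\tau(m):=\frac mk+\Big(\frac Fk\Big)^{s/p}e^{um},\qquad u:=\frac{sq\theta}p+2\theta^2 .$$

*Proof.* The other positions $\omega_{-i}$ and the data outside $Y_i$ have the same joint law in both models, so we take them equal. Given $\omega_{-i}$, the star is independent of the remaining data. Let $K(\cdot\mid x)$ be its conditional law when $\omega_i=x$. Its laws in the two models are
$$\bar K=\int_0^1K(\cdot\mid x)\,\mathrm dx\qquad\text{and}\qquad\frac1k\sum_{a=1}^kK(\cdot\mid\xi_a).$$
We couple these optimally. It remains to bound their expected total variation distance.

The kernel $K$ depends only on the positions of the $m$ host neighbors of $i$. Condition on those positions and on the labels of the neighbors in $V$. This fixes $K$ and at most $m$ of the points $\xi_a$. Those points contribute at most $m/k$ to the distance. The other points are still independent and uniform.

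For at most $k$ independent copies $Z_a$ of a variable $Z\ge0$, symmetrization and $p\le2$ give
$$\mathbb E\Big|\sum_a(Z_a-\mathbb EZ)\Big|\le2\,\mathbb E\Big(\sum_aZ_a^2\Big)^{1/2}\le2\,\mathbb E\Big(\sum_aZ_a^p\Big)^{1/p}\le2\,(k\,\mathbb EZ^p)^{1/p}.$$
Apply this with $Z_a=K(Y\mid\xi_a)$ for each value $Y$ of the star. By Jensen's inequality, for any positive probability mass function $\mu$, the remaining points contribute at most
$$k^{-s/p}\sum_Y\Big(\int K(Y\mid x)^p\,\mathrm dx\Big)^{1/p}\le k^{-s/p}\Big(\int\sum_YK(Y\mid x)^p\mu(Y)^{-s}\,\mathrm dx\Big)^{1/p}. \tag{4}$$

Choose $\mu=\mathrm{Unif}[F]\otimes\mathrm{Bern}(\theta q)^{\otimes m}$. The inner sum then factorizes. The feature contributes $F^s$. Since $q^{-s}=p$, a neighbor $j$ with $W(x,\omega_j)=w$ contributes
$$\begin{aligned}
\theta p\,w^p+(1-\theta w)^p(1-\theta q)^{-s}
&\le(1-\theta q)^{-s}\big[\theta pw+(1-\theta w)(1-s\theta w)\big]\\
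&\le(1-\theta q)^{-s}(1+\theta^2)\\
&\le\exp(sq\theta+2\theta^2).
\end{aligned}$$
Here we used $w^p\le w$, $(1-\theta w)^s\le1-s\theta w$, and $-\log(1-x)\le x+x^2$ for $0\le x\le1/2$. Thus (4) is at most $(F/k)^{s/p}e^{um}$. ∎

**Lemma A.2.** *If $m$ is stochastically dominated by $2+\mathrm{Bin}(n,\Delta/n)$, then*
$$\mathbb E\big[(m+1)\tau(m)\big]\le CD^4\delta_{s,k}.$$

*Proof.* For $Z\sim\mathrm{Bin}(n,\Delta/n)$, we have
$$\mathbb Ee^{uZ}\le e^{\Delta(e^u-1)},\qquad\mathbb E\,Ze^{uZ}\le\Delta e^u\,e^{\Delta(e^u-1)}.$$
Since $u\le5\theta/4<1$ and $\Delta\theta^2=1/2$,
$$\Delta(e^u-1)\le\Delta(u+u^2)\le sqD/p+2 .$$
The expectation is therefore at most $C\Delta^2/k+C\Delta\,\delta_{s,k}$. Finally, $1/k\le\delta_{s,k}$. ∎

### A.2 Replacing All Latent Positions

Apply Lemma A.1 with $V=[i-1]$ for $i=1,\dots,n$. Let $m_i$ be the host degree of vertex $i$. Step $i$ changes at most $m_i+1$ entries of the data, and it does so with probability at most $t_i$.

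The transportation distance $d$ satisfies the triangle inequality and is convex under mixing over $H$. Hence
$$\mathbb E_\xi\,d(P_W,P_\xi)\le\sum_{i=1}^n\mathbb E\big[(m_i+1)\tau(m_i)\big]\le CnD^4\delta_{s,k}.$$
Some choice of $\xi$ does at least as well as the average. ∎

## B Proofs of Proposition 4.2, Theorem 4.3 and the Corollaries

### B.1 Proof of Proposition 4.2

Let $\mathcal K$ be the noise kernel that flips each edge indicator with probability $n^{-2}$ and resamples each feature uniformly with probability $n^{-2}$, all independently. Then $P''=P'\mathcal K$ is again a $k$-block model. If two data sets $o,o'$ differ in $h$ entries, then
$$\mathcal K(o\mid o')\ge(1-n^{-2})^{N+n}(n^2F)^{-h}\ge e^{-1}n^{-3h}.$$
Let $\pi$ be an optimal coupling of $O\sim P$ and $O'\sim P'$. By data processing and $\pi(O\mid O')\le1$,
$$\mathrm{KL}(P\|P'')\le\mathbb E_\pi\log\frac{\pi(O\mid O')}{\mathcal K(O\mid O')}\le1+3\,d(P,P')\log n. \tag{5}$$

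Next we compare $P''$ with $Q$. Consider a sequence of length $M$ over $r$ symbols, with counts $M_1,\dots,M_r$. Under the uniform prior on the simplex, its probability is
$$\binom{M+r-1}{r-1}^{-1}\binom{M}{M_1,\dots,M_r}^{-1}.$$
This is at least $(M+1)^{-(r-1)}$ times its probability under any i.i.d. law.

Fix the labels, and apply this bound to the edge indicators of each pair of blocks and to the features of each block. Summing over the labels gives
$$Q(o)\ge\frac{P''(o)}{k(k+1)\,(N+1)^{k(k+1)/2}\,(n+1)^{kF}}\ge e^{-Ck^2\log n}P''(o).$$
Together with (5), this proves the first claim. The second follows from Proposition 4.1 and (2). ∎

### B.2 Proof of Theorem 4.3

Let $w^\circ=\mathbb E[W_{12}\mid\mathcal M,O_{\mathcal M}]$, so that $\rho w^\circ=P_W(a_{12}=1\mid O_{\mathcal M})$. By orthogonality,
$$R_W(\hat w)=\mathbb E(\hat w-w^\circ)^2+\mathbb E(w^\circ-W_{12})^2. \tag{6}$$

**Step 1: the first term.** Expand $\mathrm{KL}(P_W\|Q)$ by the chain rule, revealing the features first and then the pairs in uniformly random order. Write $\mathrm{kl}$ for the divergence between Bernoulli laws. Both $P_W$ and $Q$ are invariant under vertex permutations. The term for the pair in position $N-t$ therefore equals
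$$\mathbb E\Big[\mathrm{kl}\big(\rho w^\circ\,\big\|\,Q(a_{12}=1\mid O_{\mathcal M})\big)\ \Big|\ |\mathcal M|=t\Big].$$
All terms are nonnegative, so their average over $0\le t<T$ is at most $\mathrm{KL}(P_W\|Q)/T$.

The identity $\mathrm{kl}(a\|b)=\int_a^b\frac{x-a}{x(1-x)}\,\mathrm dx$ implies
$$\mathrm{kl}(a\|b)\ge\frac{(a-\min\{b,\rho\})^2}{2\rho}\qquad\text{for }a\le\rho .$$
Using Proposition 4.2, we obtain
$$\mathbb E(\hat w-w^\circ)^2\le\frac{2\,\mathrm{KL}(P_W\|Q)}{\rho T}\le\frac{CD^3n^{-\gamma}\log n}{\varepsilon}. \tag{7}$$

**Step 2: the second term.** Let $\mathcal M'$ contain each pair other than $\{1,2\}$ independently with probability $\varepsilon$. Independently of the data, couple it with $\mathcal M$ so that $\mathcal M\subseteq\mathcal M'$ whenever $|\mathcal M'|\ge t$. Since $t<\varepsilon(N-1)/2$, Chebyshev's inequality bounds the probability of failure by $4/(\varepsilon(N-1))$.

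Setting the entries in $\mathcal M'$ to zero produces the data at density $(1-\varepsilon)\rho$. When $\mathcal M\subseteq\mathcal M'$, the Bayes predictor for those data can be computed from $O_{\mathcal M}$ and $\mathcal M'$. The optimality of $w^\circ$ now gives
$$\mathbb E(w^\circ-W_{12})^2\le R_W^*\big((1-\varepsilon)\rho\big)+\frac4{\varepsilon(N-1)}. \tag{8}$$
Combining (6), (7) and (8) with $D\le\frac e2\log n$ proves the theorem. ∎

### B.3 Proof of Corollary 4.4

The function $h(D)=R_W^*(D/n)$ is nonincreasing and takes values in $[0,1]$. For $D_1=c\log n$,
$$\int_0^{D_1}\big[h((1-\varepsilon)D)-h(D)\big]\mathrm dD=\frac1{1-\varepsilon}\int_0^{(1-\varepsilon)D_1}h-\int_0^{D_1}h\le\varepsilon D_1 .$$
The integrand is nonnegative, and $\mathbb E(\hat w-w_W^*)^2=R_W(\hat w)-h(D)$. Integrating the bound of Theorem 4.3 over $[1,D_1]$ finishes the proof. ∎

### B.4 Proof of Corollary 6.1

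Replace $W$ by $\min\{W,\log n\}$. The expected number of edges that change is at most
$$\frac n2\,\mathbb E(W_{12}-\log n)_+\le\frac{n}{2\log n}\,\mathbb E\big[W_{12}^2\mathbb 1\{W_{12}>\log n\}\big]=o\Big(\frac n{\log n}\Big).$$
The truncated model satisfies $(H_1)$ with $D=\log n$, $c=1$ and $\beta=0$. By Proposition 4.1 and (2), the law $P$ is within distance $o(n/\log n)$ of a $k$-block model with $k^2\le4n^{1-\gamma}$. Now apply Proposition 4.2. ∎

## C Proof of Theorem 4.5

Keep the notation of Appendix A, and put $\rho'=(1-\varepsilon)\rho$. We may assume that $\Delta\le n^{1/4}$ and $k^2\log n\le\varepsilon n$, since otherwise the bound is trivial.

Rounding $W$ up to positive multiples of $n^{-3}$ changes the law of the graph, and every risk, by $O(1/n)$. We assume that this has been done.

We use the following count repeatedly. In the host graph, the expected number of paths of length at most $L$ that start in $\{1,2\}$ and do not use the pair $\{1,2\}$ is at most
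$$2\sum_{\ell=0}^L\Delta^\ell\le4\Delta^L .$$
This also bounds the expected number of vertices, and the expected number of edges, in $\mathcal N_L$.

### C.1 Step 1: Holding Out Edges

The neighborhood $\mathcal N_L$ is unchanged unless one of its edges is held out. Therefore
$$R_W^{(L)}(\rho')\le R_W^{(L)}(\rho)+4\varepsilon\Delta^L. \tag{9}$$
In Steps 2 and 3, all risks are evaluated at density $\rho'$.

### C.2 Step 2: Passing to a Block Model

Use a host graph with edge probability $\rho'/\theta$, and force it to contain the pair $\{1,2\}$. For an $L$-local predictor $f$,
$$R_W(f)-\mathbb EW_{12}^2=\mathbb E\big[f^2-2fy_{12}/\theta\big]. \tag{10}$$
The integrand is at most $4D$ in absolute value.

Given $H$, the law of $(\mathcal N_L,y_{12})$ involves only the positions within host distance $L$ of $\{1,2\}$. Replace these positions one at a time using Lemma A.1. Conditional on a given path from $\{1,2\}$ being present, the host degree of its endpoint is dominated by $2+\mathrm{Bin}(n,\Delta/n)$. Summing over paths and applying Lemma A.2 bounds the expected total variation error by $C\Delta^LD^4\delta_{s,k}$.

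Fix points $\xi$ that satisfy this bound. Set $B_{ab}=W(\xi_a,\xi_b)$ and $\varphi(a)=\chi(\xi_a)$, so that $\vartheta=(B,\varphi)\in\Theta$. Apply (10) in both models, to $f_\vartheta$ and to the optimal local predictor for $W$. This gives
$$R_W(f_\vartheta)-R_W^{(L)}(\rho')\le\mathbb E_B\big(f_\vartheta(1,2)-\mathbb E_B[B_{z_1z_2}\mid\mathcal N_L]\big)^2+C\Delta^{L+3}\delta_{s,k}, \tag{11}$$
where $\mathbb E_B$ refers to the block model. The first term on the right is the excess risk of $f_\vartheta$ over the best local predictor in that model.

### C.3 Step 3: Accuracy of Message Passing

Let $V$ be the vertex set of $\mathcal N_L$, let $v=|V|$, and let $I$ be the set of vertices at distance at most $L-1$. By Markov's inequality, $v\le n^{1/4}$ except with probability $4\Delta^Ln^{-1/4}$.

Explore the neighborhood by breadth-first search. Each examined pair of previously discovered vertices is an edge with conditional probability at most $\rho$. Hence, except with a further probability $\sqrt n\rho$, the neighborhood consists of two disjoint trees rooted at $1$ and $2$.

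For such a neighborhood, the posterior law of $(z_i)_{i\in V}$ is proportional to
$$\prod_{i\in V}g_i(z_i)\prod_{ij\text{ edge}}B_{z_iz_j}\ \prod_{ij\text{ non-edge}}(1-\rho'B_{z_iz_j})\ \Big[\frac1k\sum_{b}\prod_{i\in I}(1-\rho'B_{z_ib})\Big]^{n-v}.$$
The third product runs over the non-edges inside $V$ that meet $I$, excluding $\{1,2\}$. It equals $\exp(O(v^2\rho))$. The last factor equals
$$\exp\Big(-D'\sum_{i\in I}\bar B_{z_i}+O(v^2D^2/n)\Big).$$

Without the error terms, this is a product of two tree measures, and (3) computes their root marginals exactly. Thus $f_\vartheta(1,2)$ differs from the posterior mean by $O(D^2/\sqrt n)$. Including the exceptional events, the first term on the right of (11) is at most $C\Delta^{L+1}n^{-1/4}$.

### C.4 Step 4: Training

Setting $a_{12}$ to zero changes the input with probability at most $\rho$. At a cost of $O(\rho)$ in the risks, we may therefore analyze the algorithm on the full graph. By exchangeability, its risk is then $\mathbb E\mathcal L(\hat\vartheta)$, where
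$$\mathcal L(\vartheta)=\frac1N\sum_{i<j}\big(f_\vartheta(i,j)-W_{ij}\big)^2 .$$
Put $Z_{ij}=a''_{ij}/(\varepsilon\rho)$. Expanding the training loss shows that
$$\mathcal L(\hat\vartheta)\le\mathcal L(\vartheta)+4\max_{\vartheta'\in\Theta}\Big|\frac1N\sum_{i<j}f_{\vartheta'}(i,j)(Z_{ij}-W_{ij})\Big|. \tag{12}$$

Condition on the latent positions and on $G'$, whose edge indicators we denote by $a'_{ij}$. All the functions $f_{\vartheta'}$ are now fixed. The $a''_{ij}$ are independent Bernoulli variables with means $\varepsilon\rho\tilde W_{ij}$, where
$$\tilde W_{ij}=\frac{(1-a'_{ij})W_{ij}}{1-\rho'W_{ij}}\le2,\qquad\mathbb E|\tilde W_{ij}-W_{ij}|\le2\rho .$$
Bernstein's inequality and a union bound show that the maximum in (12) has expectation at most
$$2\rho+C(\sqrt\zeta+\zeta),\qquad\zeta=\frac{\log(2|\Theta|)}{\varepsilon\rho N}\le\frac{Ck^2\log n}{\varepsilon n}.$$

Combining this with (9), (11) and Step 3 proves the first claim. The second follows from (2) and $\gamma\le1/5$. ∎

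## D Proof of Theorem 5.1

### D.1 The Construction

Fix $\eta\in(0,1/100]$ with $(1-5\eta)c/e+\beta>1/2$. Put
$$D_0=\min\{D,10\log n\},\quad r=\lceil2\log_2\log n\rceil,\quad k=\big\lceil e^{(1-5\eta)D_0/e}\big\rceil,\quad K=Fk .$$
If $D\le10\log n$, then $K\ge n^{\beta+(1-5\eta)c/e}$. Otherwise, $K\ge n^3$. In both cases $k\le n^4$ and
$$nD/K^2\to0. \tag{13}$$

Partition $[0,1]$ into three classes of types:

- *markers* $b\in[r]$, each of mass $\eta/r$;
- *relays* $t\in\{0,1\}^r$, each of mass $(1-2\eta)2^{-r}$;
- *coded types* $(f,x)\in[F]\times[k]$, each of mass $\eta/K$.

A coded type $(f,x)$ has feature $f$. All other types have feature $1$.

Draw independent variables $\Gamma_{xt}\sim\mathrm{Bern}(1/e)$. Independently, draw a symmetric $K\times K$ table $S$ of fair bits. Define $W$ by the following table, and let it vanish on all other pairs.

| Pair of types | Value of $W$ |
|---|---|
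| markers $b,b'$ | $(b+b')/(2r)$ |
| marker $b$, relay $t$ | $t_b$ |
| coded $(f,x)$, relay $t$ | $\Gamma_{xt}$ |
| coded $\sigma,\sigma'$ | $S_{\sigma\sigma'}$ |

### D.2 A Three-Layer GNN Recovers the Types

Let $D'=n\rho'$. By the Chernoff and Hoeffding inequalities, the following hold with probability $1-o(1)$.

- The population of each marker type, of each relay type, and of the whole coded class is within a factor $1\pm n^{-1/4}$ of its mean.
- Every row of $\Gamma$ has density within $0.01$ of $1/e$. This uses $2^r\ge\log^2n$ and $k\le n^4$.

Condition on tables and latent positions with these properties. Up to an error $O(n^{-1/4})$, the expected degree divided by $D'$ is at most $0.02$ for a relay and lies in $[0.35,0.39]$ for a coded vertex. For a marker $b$ it equals
$$\frac12-\eta+\frac\eta{2r}\Big(b+\frac{r+1}2\Big)\ge0.49 .$$

Call a vertex *bad* if its degree, or its number of neighbors of some marker type, differs from the conditional mean by more than $\eta D'/(10r)$. By Bernstein's inequality, this has probability at most $2(r+1)\exp(-\Omega(\eta^2D/r^2))$. The bound remains valid given the presence of any two specified edges.

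The expected number of paths of length at most two from $\{1,2\}$ is at most $6D^2$, and $r=O(\log D)$. Hence, with probability $1-o(1)$, no vertex within distance two of $\{1,2\}$ is bad. On this event, the network proceeds as follows, using sums of one-hot messages.

1. Each vertex computes its degree. Within distance two of $\{1,2\}$, this identifies the class of every vertex and the type of every marker.
2. Each relay sets $t_b=1$ exactly when it has a neighbor of marker type $b$. This identifies all relay types within distance one.
3. A coded vertex $i\in\{1,2\}$ collects the set $\mathcal T_i$ of types of its relay neighbors. It reads $f$ from its feature, and selects the first $x$ such that $\Gamma_{xt}=1$ for all $t\in\mathcal T_i$.

To analyze the third step, drop the earlier conditioning and condition only on vertex $i$ having type $(f,x)$. Generate its relay edges by declaring each relay outside $\{1,2\}$ a candidate with probability $\rho'$. A candidate of type $t$ is kept if $\Gamma_{xt}=1$.

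The number of distinct candidate types is stochastically increasing in $\rho'$, so it suffices to bound it when $n\rho'=(1-\eta)D_0$. The number of candidates is then $(1-2\eta)(1-\eta)D_0(1+o_{\mathbb P}(1))$. The expected number of candidate pairs with equal types is at most $D_0^22^{-r}=O(1)$. Thus there are at least $(1-3\eta)D_0$ distinct candidate types with probability $1-o(1)$.

Each of these types belongs to $\mathcal T_i$ independently with probability $1/e$. Consequently, with probability $1-o(1)$,
$$|\mathcal T_i|\ge(1-4\eta)D_0/e .$$
The other rows of $\Gamma$ are independent of $\mathcal T_i$. On this event, the probability that some incorrect row passes the test is at most
$$k\,e^{-|\mathcal T_i|}\le2e^{-\eta D_0/e}\to0 .$$

Both types are therefore recovered with probability $1-o(1)$. The decoder returns the value of $W$ at the recovered types. This proves the first assertion.

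### D.3 No Predictor Can Learn the Table

With probability $\eta^2$, vertices $1$ and $2$ are both coded. Condition on this event and on their types $\sigma_1,\sigma_2$.

Generate the graph by declaring each pair a candidate with probability $\rho$, and then keeping it with probability $W_{ij}$. The expected number of candidate pairs other than $\{1,2\}$ with unordered types $\{\sigma_1,\sigma_2\}$ is at most
$$\rho\Big(\frac{2N}{K^2}+\frac{2n}K\Big)\le\frac{nD}{K^2}+\frac{2D}K .$$
This tends to zero by (13) and $D\le n$.

The event that no such pair exists depends only on the latent positions and the candidates, so it is independent of $S$. On this event, the observations do not involve $S_{\sigma_1\sigma_2}$. Given the observations, the latent positions and the candidates, $W_{12}=S_{\sigma_1\sigma_2}$ is then still a fair bit, and every prediction has conditional squared error at least $1/4$.

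The average risk is therefore at least $\eta^2/4-o(1)$, which is the second assertion. Subtracting the average risk of the three-layer GNN gives the final statement of the theorem. ∎
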